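\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\bl}{\mathbf l}
\newcommand{\bL}{\mathbf L}
\newcommand{\zero}{\mathbf 0}
\newcommand{\F}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Multiscale local additive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive models can be estimated with one-dimensional precision, but they are biased when covariates interact. Park and Seifert (2008) reduce this bias by fitting an additive model with bandwidth $h$ in a window of width $w$. In $d$ dimensions they obtain squared bias $O(h^4+w^8)$ and variance $O((nw^{d-1}h)^{-1})$. We let the window depend on the resolution. For $d\ge3$ this keeps the order of the bias and lowers the variance to $O((nh)^{-1}+(nw^d)^{-1})$. The mean squared error improves from $n^{-8/(9+d)}$ to $n^{-8/(8+d)}$, at every point and with no smoothness of the design density. The new rate is minimax. More generally, we find the exact order of the pointwise minimax risk, logarithms included, for every degree of smoothness and uniformly in the sizes of the interactions of all orders. A data-driven version adapts to these quantities.
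\end{abstract}

\section{Introduction}\label{sec:intro}

Additive regression is a standard way of handling many covariates without a parametric model. An additive function can be estimated at the univariate rate (Stone 1985), and smooth backfitting does so with oracle bias and variance (Mammen, Linton and Nielsen 1999). For a general twice differentiable function of $d$ variables, the best mean squared error is of order $n^{-4/(4+d)}$ (Stone 1980).

Several methods aim at the ground between these two cases. Studer, Seifert and Gasser (2005) penalize the nonadditive part of a local linear fit. Park and Seifert (2008), henceforth PS, apply an additive estimator with bandwidth $h$ to the data in a cube of half-width $w$. Their main theorem, specialized to smooth backfitting, states that this {\it local additive estimator} has
\begin{equation}\label{e:ps}
B^2=O(h^4+w^8),\qquad V=O\big((nw^{d-1}h)^{-1}\big)
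\end{equation}
at interior points outside an exceptional set, if the design density is twice continuously differentiable. For $d\le8$ the resulting rate is $n^{-8/(9+d)}$. Lin, Song and Liu (2014) combine local additive and local linear fits.

Another line of work assumes that all interactions above some order vanish, or that the function has dominating mixed smoothness. Global error bounds of this kind are due to Stone (1994), Lin (2000), Neumann (2000), Dalalyan, Ingster and Tsybakov (2014), and Lippert, Potts and Ullrich (2021). Ferrere, Gamboa and Loubes (2026) treat the integrated risk of additive models under unknown dependent designs. Van der Laan (2023) gives pointwise results, up to powers of $\log n$, under smoothness that is mixed in all variables. To our knowledge, these works do not determine the pointwise risk when interactions of every order may be present and their sizes may be small or large.

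Let $(\X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\X,Y)$, where $\X$ takes values in $I=[0,1]^d$, $d\ge2$, and
\[
Y=r(\X)+\xi,\qquad E[\xi\mid\X]=0 .
\]
The variance in (\ref{e:ps}) is the reciprocal of the number of observations in a box with one side $h$ and $d-1$ sides $w$. This box is needlessly small. If the mixed derivatives of $r$ are bounded, then the fine details of $r$ in one coordinate change very little as the other coordinates move, and they can be estimated from a much wider window. We therefore decompose $r$ into details at dyadic scales and give each scale its own window. We call the result the {\it multiscale local additive estimator}.

The gains over (\ref{e:ps}) are the following. 1) The variance becomes a sum of a term in $h$ and a term in $w$. This gives the rate $n^{-8/(8+d)}$ for all $d\ge3$, and $n^{-4/5}(\log n)^{6/5}$ for $d=2$. 2) The bounds hold at all points of $I$, and the design only has to be bounded from below. 3) The rates are optimal. They are special cases of one formula for the minimax risk, which covers additive, interaction and unrestricted models and the transitions between them.

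For the bias bound we assume that the derivatives $\partial_j^2\partial_k^2r$, $j\ne k$, are bounded, whereas PS state (\ref{e:ps}) for all twice continuously differentiable $r$. We show that (\ref{e:ps}) cannot hold in that generality, and that our condition is necessary for local additive approximation to have uniform error $O(w^4)$.

Section~\ref{sec:main} defines the estimator and proves the main result. It then turns to optimality, to the smoothness that is required, and to parameter selection. The remaining proofs are in the Appendix. All results concern orders of magnitude for large $n$; numerical performance is not studied.

\section{Multiscale local additive estimation}\label{sec:main}

\subsection{Preliminaries}

Fix an integer $p\ge1$ and $0<\beta\le p$. The setting of PS is $\beta=p=2$. Let $\Delta^p_{j,t}$ be the $p$th forward difference with step $t>0$ in coordinate $j$. For $\bL=(L_1,\dots,L_d)\in[0,\infty]^d$ with $L_1<\infty$, let $\F(\bL)$ be the class of continuous $r$ on $I$ such that
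\begin{equation}\label{e:class}
\Big|\Big(\prod_{j\in S}\Delta^p_{j,t_j}\Big)r(\x)\Big|\le L_{|S|}\prod_{j\in S}t_j^\beta
\qquad\text{for all nonempty } S\subset\{1,\dots,d\},
\end{equation}
whenever the left side is defined. For $\beta=p=2$ this holds if the weak derivatives $\prod_{j\in S}\partial_j^2\,r$ are bounded by $L_{|S|}$. Thus $L_k$ measures interactions of order $k$. An additive function has $L_2=0$, and $L_k=\infty$ imposes no condition.

Let $\mu$ be Lebesgue measure on $I$ and $\|\cdot\|_2$ the norm of $L^2(\mu)$. We make the following assumptions.
\begin{itemize}
\item[$(A.1)$] $r\in\F(\bL)$.
\item[$(A.2)$] For some $f_0>0$, $P(\X\in\Gamma)\ge f_0\,\mu(\Gamma)$ for all Borel sets $\Gamma\subset I$.
\item[$(A.3)$] $E[\xi^2\mid\X]\le\sigma^2$, where $\sigma>0$.
\end{itemize}
We write $E_\X$, $B$, $V$ and MSE for expectation, bias, variance and mean squared error given the design, and $E$ for unconditional expectation. We also fix a number
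\[
0<\eta\le\beta/(2\beta+d).
\]
Positive constants $c,C$, and the meaning of ``large $n$'', depend only on $d,p,\beta,\eta,f_0,\sigma$ and on the bounds $\bar L$ and $f_1$ where these occur. In particular they do not depend on $\bL$ or on the output point $\x_0$.

Let $P_m$ be the orthogonal projection of $L^2[0,1]$ onto the piecewise polynomials of degree less than $p$ on dyadic intervals of length $2^{-m}$, and put $P_{-1}=0$. The intervals are half-open, except that the last one is closed, so these functions are defined everywhere. For a {\it level} $\bl\in\mathbb N_0^d$ put
\[
Q_\bl=(P_{l_1}-P_{l_1-1})\otimes\dots\otimes(P_{l_d}-P_{l_d-1}).
\]
Let $|\bl|$ be the sum of the entries of $\bl$, $k(\bl)$ the number of nonzero entries, and $s_j(\bl)$ the sum of the $j$ largest entries.

The $Q_\bl$ are orthogonal projections onto mutually orthogonal spaces $\cG_\bl$ of dimension at most $p^d2^{|\bl|}$. A {\it cell} of level $\bl$ is a product of dyadic intervals of lengths $2^{-(l_j-1)_+}$. Its volume lies between $2^{-|\bl|}$ and $2^{d-|\bl|}$. The kernel $K_\bl$ of $Q_\bl$ is symmetric and, by scaling,
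\begin{equation}\label{e:kernel}
|K_\bl(\x,\y)|\le C\,2^{|\bl|}\,\mathbf 1\{\x,\y\text{ lie in the same cell of level }\bl\}.
\end{equation}

Whitney's (1957) inequality says that a continuous function $g$ on a compact interval is within $C\sup_t\|\Delta_t^pg\|_\infty$ of a polynomial of degree less than $p$. The $P_m$ act locally, reproduce such polynomials and are uniformly bounded in the supremum norm. Hence
\[
\|(P_m-P_{m-1})g\|_\infty\le C\sup_{t\le2^{1-m}}\|\Delta_t^pg\|_\infty,\qquad m\ge1 .
\]
Operators in different coordinates commute, so we may apply this in turn to the $j$ coordinates with the largest levels. Under $(A.1)$ we get
\begin{equation}\label{e:b}
\|Q_\bl r\|_\infty\le C\,b(\bl),\qquad b(\bl)=\min_{1\le j\le k(\bl)}L_j2^{-\beta s_j(\bl)},\qquad \bl\ne\zero .
\end{equation}
These bounds are summable, and $(P_m\otimes\dots\otimes P_m)r\to r$ uniformly. Therefore $r=\sum_\bl Q_\bl r$, with absolute and uniform convergence.

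For a set $A$ of levels containing $\zero$, write
\[
\bar b(A)=\sum_{\bl\notin A}b(\bl),\qquad D(A)=\sum_{\bl\in A}2^{|\bl|}.
\]
Call $A$ {\it admissible} if $D(A)\le n^{1-\eta}$. Put
\[
U=\{\bl:2^{|\bl|}\le n^{1-\eta/2}\},\qquad \cG=\bigoplus_{\bl\in U}\cG_\bl,\qquad M_n=\exp\big(\sqrt{\log n}\big).
\]
Every admissible set is contained in $U$. For admissible $A$ and $\x_0\in I$, let $W^A=(W_1,\dots,W_n)$ minimize $\sum_iW_i^2$ subject to
\begin{equation}\label{e:weights}
\sum_{i=1}^nW_i\,g(\X_i)=\sum_{\bl\in A}Q_\bl g(\x_0)\quad\text{for all }g\in\cG,\qquad \sum_{i=1}^n|W_i|\le M_n .
\end{equation}
If the constraints cannot be met, put $W^A=\zero$. The estimator is
\[
\hat r_A(\x_0)=\sum_{i=1}^nW_i^AY_i .
\]
It is linear in the responses, is computed by a convex quadratic program, and does not use the design distribution. Choosing weights by optimization goes back at least to Sacks and Ylvisaker (1978), and the equality constraints are calibration equations in the sense of Deville and S\"arndal (1992).

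\begin{prop}\label{prop:design}
Assume $(A.2)$. For large $n$ there is an event $\Omega_n$, determined by the design and of probability at least $1-n^{-2}$, on which the following holds for all $\x_0\in I$ and all admissible $A,A'$. The constraints (\ref{e:weights}) can be met, and for every $\bL$ and every $r\in\F(\bL)$,
\begin{equation}\label{e:design}
\sum_i(W_i^A)^2\le \frac{C\,D(A)}{n},\qquad
\Big|E_\X\hat r_A(\x_0)-\sum_{\bl\in A}Q_\bl r(\x_0)\Big|\le C\,\bar b(A').
\end{equation}
In particular, under $(A.1)$--$(A.3)$,
\[
|B[\hat r_A(\x_0)]|\le C\,\bar b(A),\qquad V[\hat r_A(\x_0)]\le C\,D(A)/n .
\]
\end{prop}

It remains to choose the levels. For $0<h,w\le1$ let
\[
A(h,w)=\big\{\bl:k(\bl)\le1,\ 2^{|\bl|}\le h^{-1}\big\}\cup
\big\{\bl:k(\bl)\ge2,\ 2^{|\bl|+\beta s_2(\bl)}\le w^{-(d+2\beta)}\big\},
\]
and define the multiscale local additive estimator as $\hat r_{mladd}=\hat r_{A(h,w)}$. Main effects are resolved down to scale $h$, using the whole range of the other coordinates. All $d$ coordinates are resolved together down to scale $w$. In between, one coordinate may be resolved more finely than $w$ if the window in the others is widened. Selecting levels by the ratio of benefit to cost is the principle behind optimized sparse grids (Bungartz and Griebel 2004). We require
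\begin{itemize}
\item[$(A.4)$] $h^{-1}+w^{-d}\le n^{1-2\eta}$.
\end{itemize}

\subsection{Main result}

\begin{thm}\label{thm:main}
Assume $(A.1)$--$(A.4)$ with $L_2<\infty$; the bounds $L_3,\dots,L_d$ may be infinite. Let $\lambda_w=1$ if $d\ge3$ and $\lambda_w=\log(e/w)$ if $d=2$. For large $n$, on $\Omega_n$ and for all $\x_0\in I$,
\begin{eqnarray*}
B^2[\hat r_{mladd}(\x_0)]&\le&C\big(L_1^2h^{2\beta}+L_2^2\lambda_w^2w^{4\beta}\big),\\
V[\hat r_{mladd}(\x_0)]&\le&C\Big(\frac1{nh}+\frac{\lambda_w}{nw^d}\Big).
\end{eqnarray*}
\end{thm}

\begin{proof}
Put $A=A(h,w)$, $\tau=w^{d+2\beta}$ and
\[
\Psi=\sum_{k(\bl)\ge2}\min\big\{2^{-\beta s_2(\bl)},\ \tau2^{|\bl|}\big\}.
\]
The minimum equals its second argument for $\bl\in A$ and its first argument otherwise. The levels with $k(\bl)=1$ give geometric series. Hence
\begin{equation}\label{e:psi}
\bar b(A)\le CL_1h^\beta+L_2\Psi,\qquad D(A)\le Ch^{-1}+\Psi/\tau .
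\end{equation}

We split $\Psi$ according to the support of $\bl$. By Lemma~\ref{lem:sum}(a) in the Appendix, with $j=2$, $z=1$ and $T=0$, a support of size $k\ge3$ contributes at most
\[
C\tau^{2\beta/(k+2\beta)}=Cw^{2\beta(d+2\beta)/(k+2\beta)}\le Cw^{2\beta}.
\]
On a support of size two we have $s_2(\bl)=|\bl|$, so its contribution is at most
\[
\sum_{m\ge0}(m+1)\min\{2^{-\beta m},\tau2^m\}\le C\tau^{\beta/(1+\beta)}\log(e/\tau)
\le Cw^{2\beta(d+2\beta)/(2+2\beta)}\log(e/w).
\]
For $d\ge3$ the last exponent exceeds $2\beta$, which absorbs the logarithm. Thus $\Psi\le C\lambda_ww^{2\beta}$ for all $d\ge2$, and (\ref{e:psi}) gives
\[
\bar b(A)\le C(L_1h^\beta+L_2\lambda_ww^{2\beta}),\qquad D(A)\le C(h^{-1}+\lambda_ww^{-d}).
\]
By $(A.4)$, $A$ is admissible for large $n$. Proposition~\ref{prop:design} completes the proof.
\end{proof}

Take $\beta=2$ and $d\ge3$, and let $w\to0$ and $h/w\to0$ as in PS. The bias has the same order as in (\ref{e:ps}). The variance bound is smaller by the factor $w^{d-1}+h/w$, which tends to zero. Theorem~2 of PS gives the leading term of their variance, so this gain requires a change of estimator.

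\subsection{Behavior for nearly additive regression function}

The two smoothing parameters in Theorem~\ref{thm:main} can be optimized separately. The choices below satisfy $(A.4)$ for large $n$, and substitution gives the following.

\begin{cor}\label{cor:rate}
Assume $(A.1)$--$(A.3)$ with $\beta=p=2$ and $L_1,L_2\le\bar L$, and take $h=n^{-1/5}$. For $d\ge3$ and $w=\min\{1,(nL_2^2)^{-1/(8+d)}\}$, on $\Omega_n$,
\[
MSE[\hat r_{mladd}(\x_0)]\le C\big(n^{-4/5}+L_2^{2d/(8+d)}\,n^{-8/(8+d)}\big).
\]
For $d=2$ and $w=(n\log n)^{-1/10}$ the bound is $Cn^{-4/5}(\log n)^{6/5}$.
\end{cor}

In the terminology of PS, the equivalent dimension drops from $(d+1)/2$ to $d/2$, and the restriction $d\le8$ disappears. A local cubic fit also reaches $n^{-8/(8+d)}$ when $r$ has all derivatives of order four. Corollary~\ref{cor:rate} differentiates no coordinate more than twice, and its second term shrinks with the interactions. For $d\ge3$ the additive rate $n^{-4/5}$ is retained as long as $L_2=O(n^{-2(d-2)/(5d)})$. Corollary~\ref{cor:cases}(iv) below shows that this threshold is exact.

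\subsection{Behavior for general regression function}

We now allow arbitrary $\bL$. For a noise level $\eps>0$ and $k=1,\dots,d$, define
\[
z_k=L_k/\eps,\qquad a_k=z_k^{1/(2\beta+1)},\qquad
m_k=\min\Big\{z_k,\ \min_{1\le j<k}z_j^{k/(2\beta j+k)}\Big\},
\]
so that $m_1=z_1$ and every $m_k$ is finite. Put
\[
\rho_k=\begin{cases}
m_k,& m_k\le a_k,\\[2pt]
a_k\big\{1+\log(m_k/a_k)\big\}^{(k-1)(\beta+1)/(2\beta+1)},& m_k>a_k .
\end{cases}
\]
In the second case $z_k>a_k$, which forces $1<a_k<\infty$. Finally, let
\[
\rho=\max\{1,\rho_1,\dots,\rho_d\},\qquad \delta(\eps)=\eps\rho,\qquad
A_\eps=\{\zero\}\cup\{\bl\ne\zero:\ b(\bl)\ge\eps2^{|\bl|}/\rho\}.
\]
The term $\rho_k$ accounts for perturbations of $r$ that involve $k$ coordinates. Write $\F_1(\bL)=\{r\in\F(\bL):|r(\x_0)|\le1\}$, and let $[\,\cdot\,]_1$ denote truncation to $[-1,1]$. For lower bounds we assume
\begin{itemize}
\item[$(A.5)$] $\xi$ is $N(0,\sigma^2)$ and independent of $\X$, and $\X$ has a density bounded by $f_1$.
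\end{itemize}

\begin{thm}\label{thm:minimax}
Let $\eps_n=\sigma/\sqrt n$. For large $n$, the following holds for all $\x_0\in I$ and all $\bL\in[0,\infty]^d$ with $L_1\le\bar L$.
\begin{itemize}
\item[(i)] Under $(A.2)$ and $(A.3)$, the set $A_{\eps_n}$ is admissible and
\[
\sup_{r\in\F_1(\bL)}E\big([\hat r_{A_{\eps_n}}(\x_0)]_1-r(\x_0)\big)^2\le C\,\delta^2(\eps_n).
\]
\item[(ii)] Under $(A.5)$, every estimator $\tilde r$, even one that uses the design density, satisfies
\[
\sup_{r\in\F_1(\bL)}E\big(\tilde r-r(\x_0)\big)^2\ge c\,\delta^2(\eps_n).
\]
\end{itemize}
\end{thm}

In Gaussian white noise, Donoho (1994) reduces problems of this type to a modulus of continuity. Theorem~\ref{thm:minimax} in effect evaluates that modulus for $\F(\bL)$, uniformly in $\bL$. It also shows that an unknown and irregular design costs only a constant factor, however small $\beta$ is. Some special cases follow.

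\begin{cor}\label{cor:cases}
Let $L_1\in(0,\infty)$ be fixed, and let all entries of $\bL$ that are not mentioned be infinite. The minimax risk $\delta^2(\eps_n)$ has the following exact orders, with constants that may depend on the fixed entries.
\begin{itemize}
\item[(i)] If $L_1,\dots,L_q\in(0,\infty)$ are fixed and $q<d$, the order is $n^{-2\beta/(2\beta+d/q)}$.
\item[(ii)] If $L_1,\dots,L_q\in(0,\infty)$ are fixed, and $q=d$ or $L_{q+1}=0$, the order is
\[
n^{-2\beta/(2\beta+1)}(\log n)^{(q-1)(2\beta+2)/(2\beta+1)}.
\]
\item[(iii)] If $L_{q+1}=0$, where $1\le q<d$, the order is $n^{-2\beta/(2\beta+q)}$.
\item[(iv)] If $d\ge3$ and $L_2\in[0,\bar L]$, possibly depending on $n$, the order is
\[
n^{-2\beta/(2\beta+1)}+L_2^{2d/(4\beta+d)}\,n^{-4\beta/(4\beta+d)}.
\]
\end{itemize}
\end{cor}

\begin{proof}
A fixed $L_j\in(0,\infty)$ gives $z_j\asymp\sqrt n$. If $L_j=0$ then $\rho_k=0$ for $k\ge j$, and if $L_k=\infty$ then $\rho_k=m_k$. In (i) and (ii), $\log(m_k/a_k)\asymp\log n$ for $k\le q$, so $\rho_q$ has the largest order among $\rho_1,\dots,\rho_q$. This gives (ii). In (i) all terms are dominated by $\rho_d\asymp z_q^{d/(2\beta q+d)}$. In (iii), $\rho_k=z_1^{k/(2\beta+k)}$ for $k\le q$ and large $n$. In (iv), if $z_2\le1$ then $\rho_k\le1$ for $k\ge2$, and the second term of the stated order is $O(1/n)$. If $z_2>1$ then $\rho_k\asymp z_2^{k/(4\beta+k)}$ for $k\ge3$, and $\rho_2\le z_2^{1/(2\beta+1)}(1+\log z_2)\le C\rho_d$.
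\end{proof}

Cases (ii) and (iv) show that both bounds in Corollary~\ref{cor:rate} are sharp. Case (i) extends the reduction of dimension from $d/2$ to $d/q$. Cases (ii) and (iii) are pointwise counterparts of the integrated rates of Lin (2000) and Stone (1994).

\subsection{Smoothness required by local additive estimation}

Theorem~\ref{thm:main} with $\beta=2$ assumes $L_2<\infty$. This is weaker than the four derivatives that PS use for their explicit bias formula, but it does not follow from $r\in C^2(I)$. Some further assumption is unavoidable, even for statements about a fixed $r$.

\begin{prop}\label{prop:baire}
Assume $(A.5)$, fix $\x_0$, and let $0<\alpha_n=o(n^{-2/(4+d)})$. For any sequence of estimators $\tilde r_n$, the set of $r$ for which $\tilde r_n-r(\x_0)=O_p(\alpha_n)$ is meagre in $C^2(I)$. In particular it contains no nonempty open set.
\end{prop}

For $2\le d\le8$ and interior $\x_0$, (\ref{e:ps}) would give the error $O_p(n^{-4/(9+d)})$ on the open set of all $r\in C^2(I)$ whose second derivatives are all nonzero at $\x_0$. Since $4/(9+d)>2/(4+d)$, this is impossible. The difficulty in the argument of PS is the Taylor remainder, which two derivatives bound only by $o(w^2)$.

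The next result identifies the missing condition. For $\w=(w_1,\dots,w_d)$ let $\cM_j$ average coordinate $j$ over $[x_j-w_j,x_j+w_j]$. The best additive $L^2(\mu)$ approximation to $r$ on the box $[\x\pm\w]$ takes at $\x$ the value $\Pi_\w r(\x)$, where
\[
\Pi_\w=\sum_j\prod_{k\ne j}\cM_k-(d-1)\prod_k\cM_k .
\]
This is the target of the local additive estimator under a uniform design.

\begin{prop}\label{prop:sat}
Let $r$ be continuous. Suppose that $|\Pi_\w r(\x)-r(\x)|=O(\max_jw_j^4)$, uniformly over boxes $[\x\pm\w]\subset I$ with $\max_jw_j\le2\min_jw_j$. Then the weak derivatives $\partial_j^2\partial_k^2r$, $j\ne k$, are bounded.
\end{prop}

\subsection{Data-adaptive parameter selection}

The set $A_\eps$ depends on $\beta$ and $\bL$. We select it from the data by the comparison method of Goldenshluger and Lepski (2008, 2011). Assume
\begin{itemize}
\item[$(A.3')$] $E[e^{t\xi}\mid\X]\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma$ known.
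\end{itemize}
Let $\cA$ be the family of all admissible sets of the form
\[
\{\zero\}\cup\{\bl\ne\zero:\ |\bl|+\beta's_j(\bl)\le t_j\text{ for all }j\le k(\bl)\},
\]
with $\beta'>0$ and $t_1,\dots,t_d\in[-\infty,\infty]$. Intersections of admissible sets are admissible. Omitting the argument $\x_0$, put
\begin{eqnarray*}
v(A)&=&4\sigma\sqrt{\log n}\ \max_{A'\in\cA}\Big\{\sum_i(W_i^{A\cap A'})^2\Big\}^{1/2},\\
\mathrm{crit}(A)&=&\max_{A'\in\cA}\big\{|\hat r_{A\cap A'}-\hat r_{A'}|-2v(A')\big\}_++2v(A),
\end{eqnarray*}
and let $\hat A$ minimize $\mathrm{crit}$ over $\cA$. The rule uses only $p$, $\eta$ and $\sigma$. With $\eta=\beta_0/(2\beta_0+d)$, the same estimator serves for all $\beta\in[\beta_0,p]$.

\begin{prop}\label{prop:adapt}
Let $\eps_n^*=\sigma\sqrt{(\log n)/n}$, $L_1\le\bar L$ and $\x_0\in I$, and let $n$ be large.
\begin{itemize}
\item[(i)] Under $(A.2)$ and $(A.3')$,
\[
\sup_{r\in\F_1(\bL)}E\big([\hat r_{\hat A}(\x_0)]_1-r(\x_0)\big)^2\le C\,\delta^2(\eps_n^*).
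\]
\item[(ii)] Assume $(A.5)$ and fix $\gamma>0$. An estimator with risk at most $n^{-\gamma}\delta^2(\eps_n^*)$ at $r=0$ has maximal risk at least $c\,\delta^2(\eps_n^*)$ over $\F_1(\bL)$. Here $c$ and the threshold for $n$ also depend on $\gamma$.
\end{itemize}
\end{prop}

Thus ignorance of the smoothness and of the sizes of all interactions costs the replacement of $n$ by $n/\log n$. This is the price already paid for unknown smoothness in one dimension (Lepski 1990; Brown and Low 1996).

\section*{Appendix}

\paragraph{Proof of Proposition~\ref{prop:design}}
It suffices to exhibit one feasible weight vector of small norm, and this vector may depend on the unknown law $P_\X$ of $\X$. Hirshberg and Wager (2021) use a comparison of this kind for balancing weights. By $(A.2)$, the derivative $\omega=d\mu/dP_\X$ exists and can be chosen with $0\le\omega\le1/f_0$. Let $\mu_n$ put mass $\omega(\X_i)/n$ at $\X_i$, so that $E\mu_n=\mu$. Write $K_A=\sum_{\bl\in A}K_\bl$, and define the operator $G$ on $\cG$ by
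\[
Gg(\x)=\int K_U(\x,\y)g(\y)\,d\mu_n(\y).
\]
Then $\langle Gg,g'\rangle=\int gg'\,d\mu_n$ for $g,g'\in\cG$, where the inner product is that of $L^2(\mu)$.

{\it The event.} Let $\Omega_n$ be the event that $\|G-\Id\|\le n^{-\eta/8}$ in operator norm and that $\mu_n(\Gamma)\le2\mu(\Gamma)$ for all cells $\Gamma$ of levels in $U$. We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. If $Z_i$ are independent positive semidefinite $N\times N$ matrices with $\|Z_i\|\le R$ and $\sum_iEZ_i=\Id$, then
\[
P\Big(\Big\|\sum_iZ_i-\Id\Big\|>t\Big)\le2N\exp\{-t^2/(3R)\},\qquad0<t\le1 .
\]
In an orthonormal basis of $\cG$, $G$ is such a sum, with $\|Z_i\|=\omega(\X_i)K_U(\X_i,\X_i)/n$. We have $|U|\le C(\log n)^d$ and $D(U)\le|U|n^{1-\eta/2}$. By (\ref{e:kernel}) we may take $R=C(\log n)^dn^{-\eta/2}$, and $N\le n$ for large $n$. The scalar case with $t=1$ and the same $R$ applies to each of the at most $D(U)$ ratios $\mu_n(\Gamma)/\mu(\Gamma)$. Hence
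\[
P(\Omega_n^c)\le Cn\exp\{-cn^{\eta/4}/(\log n)^d\}\le n^{-2}
\]
for large $n$. From now on we work on $\Omega_n$, where $\|G\|\le2$ and $\|G^{-1}\|\le2$.

{\it The weights.} Put $\kappa=K_A(\x_0,\cdot)\in\cG$, $u=G^{-1}\kappa$ and $W_i=\omega(\X_i)u(\X_i)/n$. For $g\in\cG$,
\[
\sum_iW_ig(\X_i)=\langle Gu,g\rangle=\langle\kappa,g\rangle=\sum_{\bl\in A}Q_\bl g(\x_0).
\]
Since $\|\kappa\|_2^2=K_A(\x_0,\x_0)\le CD(A)$,
\[
\sum_iW_i^2\le\frac{\langle Gu,u\rangle}{f_0n}=\frac{\langle\kappa,G^{-1}\kappa\rangle}{f_0n}\le\frac{CD(A)}n .
\]

To bound $\sum_i|W_i|$, write $\|g\|_{1,n}=\int|g|\,d\mu_n$. By (\ref{e:kernel}) and the bound on the cells,
\[
\sup_\y\sum_{\bl\in U}\int|K_\bl(\x,\y)|\,d\mu_n(\x)\le\Lambda,\qquad\Lambda=C(\log n)^d .
\]
Hence $\|\kappa\|_{1,n}\le\Lambda$, and $\|Gg\|_{1,n}\le\Lambda\|g\|_{1,n}$ for $g\in\cG$. Moreover $I$ is a cell, so
\[
\|g\|_{1,n}\le\mu_n(I)^{1/2}\langle Gg,g\rangle^{1/2}\le2\|g\|_2 .
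\]
We stop the Neumann series for $G^{-1}$ after $m=\lceil4/\eta\rceil$ terms:
\[
u=\sum_{j=0}^{m-1}(\Id-G)^j\kappa+(\Id-G)^mG^{-1}\kappa .
\]
(Dai and Prymak (2026) also use a bounded number of iterations to pass from a small $L^2$ norm to a uniform bound.) Bounding the sum in $\|\cdot\|_{1,n}$ and the remainder in $\|\cdot\|_2$ gives
\[
\sum_i|W_i|=\|u\|_{1,n}\le m(1+\Lambda)^m+4n^{-1/2}\|\kappa\|_2\le C(\log n)^{dm}\le M_n
\]
for large $n$. So the weights are feasible, and the first bound in (\ref{e:design}) holds for the minimizer $W^A$.

{\it The bias.} Apply (\ref{e:weights}) to $g=\sum_{\bl\in U}Q_\bl r$. By (\ref{e:b}),
\[
\Big|E_\X\hat r_A(\x_0)-\sum_{\bl\in A}Q_\bl r(\x_0)\Big|\le M_n\|r-g\|_\infty\le CM_n\bar b(U).
\]
Let $\nu=\lfloor\eta\log_2n/(2d)\rfloor$. For $\bl\notin U$ define $\bl'$ by $l_j'=(l_j-\nu)_+$. Then $2^{|\bl'|}>n^{1-\eta}$, so $\bl'\notin A'$. Also $k(\bl')\le k(\bl)$, and $s_j(\bl)=s_j(\bl')+j\nu$ for $j\le k(\bl')$. Hence $b(\bl)\le2^{-\beta\nu}b(\bl')$. Each $\bl'$ arises from at most $(\nu+1)^d$ levels $\bl$, and therefore
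\[
M_n\bar b(U)\le M_n(\nu+1)^d2^{-\beta\nu}\,\bar b(A')\le C\,\bar b(A').
\]
This is the second bound in (\ref{e:design}). The last assertion follows from $A'=A$, (\ref{e:b}) and $(A.3)$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:minimax}}
We have $\rho_1\le a_1$, and $\rho_k\le Cm_k\le Cz_1^{k/(2\beta+k)}$ for $k\ge2$. Since $L_1\le\bar L$,
\begin{equation}\label{e:rho}
\rho\le C\eps^{-d/(2\beta+d)},\qquad\delta(\eps)\le C\eps^{2\beta/(2\beta+d)}\qquad(0<\eps\le1).
\end{equation}

(i) By Lemma~\ref{lem:upper} below and (\ref{e:rho}), $D(A_{\eps_n})\le Cn^{d/(2\beta+d)}\le Cn^{1-2\eta}$. So $A_{\eps_n}$ is admissible for large $n$. The same lemma and Proposition~\ref{prop:design} bound the conditional mean squared error on $\Omega_n$ by $C\delta^2(\eps_n)$. Truncation does not increase the error. The complement of $\Omega_n$ contributes at most $4n^{-2}\le C\delta^2(\eps_n)$.

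(ii) Let $g$ be the function of Lemma~\ref{lem:lower} below for a small noise level $\eps$, and let $0<\theta\le1$. Both $0$ and $\theta g$ belong to $\F_1(\bL)$. Under $r=0$, their likelihood ratio has second moment
\[
\big(E\exp\{\theta^2g^2(\X)/\sigma^2\}\big)^n\le\exp(C\theta^2n\eps^2),
\]
because $|g|\le1$ and $Eg^2(\X)\le f_1\eps^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cri}
|E_{\theta g}\,\tilde r|\le(E_0\,\tilde r^2)^{1/2}\exp(C\theta^2n\eps^2).
\end{equation}
This is the constrained risk argument of Brown and Low (1996). Take $\eps=\eps_n$ and $\theta=1$, and let $c'$ be small. Either $E_0\tilde r^2\ge c'g^2(\x_0)$, or (\ref{e:cri}) shows that the bias at $g$ is at least $g(\x_0)/2$ in absolute value. Since $g(\x_0)\ge c\,\delta(\eps_n)$, the claim follows. \hfill$\Box$

\medskip
We now prove the three lemmas used above. For $\bl\in\mathbb N_0^k$ put $\osc(\bl)=\max_il_i-\min_il_i$.

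\begin{lem}\label{lem:sum}
There is $c_0>0$ such that, for $1\le k\le d$, $0\le z<\infty$, $\tau>0$ and $T\ge0$, the following bounds hold for sums over $\bl\in\mathbb N_0^k$.
\begin{itemize}
\item[(a)] For $1\le j<k$,
\[
\sum_{\osc(\bl)\ge T}\min\{z2^{-\beta s_j(\bl)},\tau2^{|\bl|}\}\le C2^{-c_0T}z^{k/(k+\beta j)}\tau^{\beta j/(k+\beta j)}.
\]
\item[(b)] $\displaystyle\sum_{\osc(\bl)<T}\min\{z2^{-\beta|\bl|},\tau2^{|\bl|}\}\le C(1+T)^{k-1}z^{1/(1+\beta)}\tau^{\beta/(1+\beta)}$.
\item[(c)] $\displaystyle\sum_{\osc(\bl)\ge T}2^{-\beta|\bl|}\le C2^{-c_0T}$.
\end{itemize}
\end{lem}

\begin{proof}
If $|\bl|=m$ and $\osc(\bl)\le u$, then every entry is within $u$ of $m/k$, and the last entry is determined by the others. So there are at most $(2u+1)^{k-1}$ such vectors. Summing two geometric series gives, for $\alpha>0$ and $y\ge0$,
\begin{equation}\label{e:geom}
\sum_{m\in\mathbb Z}\min\{y2^{-\alpha m},\tau2^m\}\le C_\alpha\,y^{1/(1+\alpha)}\tau^{\alpha/(1+\alpha)} .
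\end{equation}
Taking $\alpha=\beta$ and $y=z$ proves (b).

For (a), arrange the entries in decreasing order. Then
\[
ks_j(\bl)-j|\bl|=\sum_{i\le j<i'}(l_i-l_{i'})\ge\osc(\bl).
\]
Apply (\ref{e:geom}) with $\alpha=\beta j/k$ and $y=z2^{-\beta u/k}$. The vectors with $\osc(\bl)=u$ contribute at most
\[
C(2u+1)^{k-1}2^{-\beta u/(k+\beta j)}z^{k/(k+\beta j)}\tau^{\beta j/(k+\beta j)} .
\]
Summing over the integers $u\ge T$ proves (a). Part (c) follows from $|\bl|\ge\osc(\bl)$.
\end{proof}

\begin{lem}\label{lem:upper}
For every $\eps>0$, $\bar b(A_\eps)\le C\delta(\eps)$ and $D(A_\eps)\le C\rho^2$.
\end{lem}

\begin{proof}
Let $\Phi=\sum_{\bl\ne\zero}\min\{b(\bl)/\eps,\,2^{|\bl|}/\rho\}$. Then $\bar b(A_\eps)\le\eps\Phi$ and $D(A_\eps)\le1+\rho\Phi$. So it suffices to prove $\Phi\le C\rho$. Fix a support of size $k$, and identify the levels with this support with vectors in $\mathbb N_0^k$. We use Lemma~\ref{lem:sum} with $\tau=1/\rho$.

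If $m_k=z_j^{k/(2\beta j+k)}$ for some $j<k$, part (a) bounds the sum of the terms with $\osc(\bl)\ge T$ by
\[
C2^{-c_0T}\rho\,(m_k/\rho)^{(2\beta j+k)/(\beta j+k)}.
\]
Otherwise $m_k=z_k$, and part (c) bounds it by $C2^{-c_0T}m_k$. In both cases it is at most
\begin{equation}\label{e:tail}
C2^{-c_0T}\rho\,\max\{1,m_k/\rho\}^2 .
\end{equation}
If $m_k\le\rho$, the choice $T=0$ finishes the proof for this support.

If $m_k>\rho$, then $m_k>\rho_k$, so $m_k>a_k$ and $1<a_k\le\rho_k\le\rho$. Take $T=(2/c_0)\log_2(m_k/a_k)$. Then (\ref{e:tail}) is at most $C\rho$. By part (b), the remaining terms add up to at most
\[
C(1+T)^{k-1}a_k^{(2\beta+1)/(\beta+1)}\rho^{-\beta/(\beta+1)}
\le C\rho_k^{(2\beta+1)/(\beta+1)}\rho^{-\beta/(\beta+1)}\le C\rho .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:lower}
Let $L_1\le\bar L$ and $\x_0\in I$. For $0<\eps\le1$ there is $g\in\F(\bL)$ with $0\le g\le1$, $\|g\|_2\le\eps$ and $g(\x_0)\ge c\,\delta(\eps)$.
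\end{lem}

\begin{proof}
If $\rho=1$, take $g\equiv\eps$. Otherwise $\rho=\rho_k>1$ for some $k$. Fix a smooth function $\psi$ with $0\le\psi\le1$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $[-1,1]$. Put $\psi_m(u)=\psi(2^mu)$. We claim that
\begin{equation}\label{e:plateau}
\sum_{m\ge0}2^{-\beta m}|\Delta_t^p\psi_m(u)|\le Ct^\beta\qquad(u\in\mathbb R,\ t>0).
\end{equation}
For $\beta<p$ this follows from $|\Delta_t^p\psi_m|\le C\min\{1,(2^mt)^p\}$. For $\beta=p$, write
\[
2^{-pm}\Delta_t^p\psi_m(u)=\int_{[0,t]^p}\psi^{(p)}\big(2^m(u+v_1+\dots+v_p)\big)\,dv .
\]
For each $v$ the integrand is nonzero for at most one $m$, because $\psi^{(p)}(s)\ne0$ only if $1/2<|s|<1$. This proves (\ref{e:plateau}).

For integers $0\le T\le J$, to be chosen below, let
\[
H=\{\bl\in\mathbb N_0^k:\ |\bl|=kJ,\ \max_i|l_i-J|\le T\},\qquad N=|H|,\qquad y=2^{kJ/2}.
\]
The first $k-1$ entries can be chosen freely within $\lfloor T/k\rfloor$ of $J$, so
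$c(1+T)^{k-1}\le N\le(2T+1)^{k-1}$. Define
\[
g_0(\x)=\frac{\eps y}{\sqrt N}\sum_{\bl\in H}\prod_{i=1}^k\psi_{l_i}(x_i-x_{0i}).
\]
Then $0\le g_0\le g_0(\x_0)=\eps y\sqrt N$. For $\bl,\bl'\in H$ we have $\sum_i\max(l_i,l_i')=kJ+\frac12\sum_i|l_i-l_i'|$, and hence
\[
\|g_0\|_2^2\le\frac{2^k\eps^2}{N}\sum_{\bl,\bl'\in H}2^{-\frac12\sum_i|l_i-l_i'|}\le C\eps^2 .
\]

Now consider the left side of (\ref{e:class}) for $g_0$, divided by $\prod_{i\in S}t_i^\beta$. It vanishes unless $S\subset\{1,\dots,k\}$. For $S=\{1,\dots,k\}$, insert the factor $1=y^{2\beta}\prod_i2^{-\beta l_i}$ in each term, take absolute values, extend the sum to all of $\mathbb N_0^k$ and use (\ref{e:plateau}) in each coordinate. This gives the bound $C\eps y^{2\beta+1}/\sqrt N$. For $|S|=j<k$, bounding each of the $N$ terms separately by (\ref{e:plateau}) gives
\[
C\eps y\sqrt N\,2^{\beta j(J+T)}\le C\eps\big(y\sqrt N\,2^{\beta kT}\big)^{(2\beta j+k)/k}.
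\]
Consequently $g_0\in\F(C\bL)$ provided that
\begin{equation}\label{e:cond}
y\le a_kN^{1/(4\beta+2)}\qquad\text{and}\qquad y\sqrt N\,2^{\beta kT}\le m_k .
\end{equation}

If $m_k\le a_k$, then $\rho=m_k>1$. Take $T=0$, so that $N=1$, and take the largest $J\ge0$ with $y\le m_k$. Then (\ref{e:cond}) holds and $g_0(\x_0)\asymp\eps\rho$.

If $m_k>a_k$, take
\[
T=\Big\lfloor\frac{\log_2(m_k/a_k)}{(\beta+2)k}\Big\rfloor .
\]
Since $m_k/a_k\le z_k/a_k=a_k^{2\beta}$ and $a_k>1$, we have $2^{kT/2}\le a_k$. So $J=T$ satisfies the first inequality in (\ref{e:cond}). The number $N$ is the same for all $J\ge T$, and we take the largest $J$ that satisfies this inequality. The second inequality also holds, because $N\le4^{kT}$ gives
\[
y\sqrt N\,2^{\beta kT}\le a_kN2^{\beta kT}\le a_k2^{(\beta+2)kT}\le m_k .
\]
By the maximality of $J$,
\[
g_0(\x_0)\asymp\eps a_kN^{(\beta+1)/(2\beta+1)}\asymp\eps\rho_k=\eps\rho .
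\]

In both cases $\|g_0\|_\infty=g_0(\x_0)\asymp\delta(\eps)$, which is bounded by (\ref{e:rho}). A sufficiently small constant multiple of $g_0$ has all the required properties.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:baire}}
We combine the usual two-point argument with Baire's theorem. The set in question is contained in the union over $m\in\mathbb N$ of
\[
F_m=\big\{r\in C^2(I):\ P_r(|\tilde r_n-r(\x_0)|>m\alpha_n)\le1/4\text{ for all }n\ge m\big\}.
\]
For fixed $n$, the law of the sample is continuous in $r$ for the total variation distance. The probability above is therefore lower semicontinuous in $r$, and $F_m$ is closed.

Suppose that $r$ is an interior point of $F_m$. Let $u_n=n^{-1/(4+d)}$ and
\[
g_n(\x)=\theta u_n^2\prod_{j=1}^d\psi\big((x_j-x_{0j})/u_n\big),
\]
with $\psi$ as in Lemma~\ref{lem:lower}. The $C^2$ norm of $g_n$ is at most $C\theta$, and the Kullback--Leibler divergence between the samples under $r$ and $r+g_n$ is at most $C\theta^2$. For small fixed $\theta>0$, it follows that $r+g_n\in F_m$ and, by Pinsker's inequality, that the total variation distance is at most $1/4$. The events
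\[
\{|\tilde r_n-r(\x_0)|\le m\alpha_n\}\quad\text{and}\quad\{|\tilde r_n-r(\x_0)-\theta u_n^2|\le m\alpha_n\}
\]
then have $P_r$-probabilities at least $3/4$ and $1/2$. But they are disjoint for large $n$, since $\alpha_n=o(u_n^2)$. So each $F_m$ is nowhere dense. The last assertion is Baire's theorem. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:sat}}
Expanding $\Id=\prod_j\{\cM_j+(\Id-\cM_j)\}$ gives
\[
\Id-\Pi_\w=\sum_{|S|\ge2}\ \prod_{j\in S}(\Id-\cM_j)\prod_{k\notin S}\cM_k .
\]
Let $\varphi$ be smooth with compact support in the interior of $I$, and let $w_j=tu_j$ with $u_j\in[1,2]$. On such functions $\Id-\cM_j=-(w_j^2/6)\,\partial_j^2+O(w_j^4)$. Hence, uniformly as $t\to0$,
\[
t^{-4}(\Id-\Pi_\w)\varphi\ \longrightarrow\ \frac1{36}\sum_{j<k}u_j^2u_k^2\,\partial_j^2\partial_k^2\varphi .
\]
The operator $\Pi_\w$ is convolution with a symmetric signed measure, so for small $t$ it can be moved from $\varphi$ to $r$ under the integral. The hypothesis then gives
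\[
\Big|\sum_{j<k}u_j^2u_k^2\int r\,\partial_j^2\partial_k^2\varphi\,d\mu\Big|\le C_r\int|\varphi|\,d\mu
\qquad\text{for all }(u_1,\dots,u_d)\in[1,2]^d,
\]
where $C_r$ does not depend on $\varphi$. The monomials $u_j^2u_k^2$ are linearly independent on $[1,2]^d$. So each integral on the left is bounded separately by a constant times $\int|\varphi|\,d\mu$. By duality, $\partial_j^2\partial_k^2r\in L^\infty$. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:adapt}}
(i) All members of $\cA$ are subsets of $U$. For each $j$, the ordering of $U$ by $|\bl|+\beta's_j(\bl)$ changes at no more than $|U|^2$ values of $\beta'$. For given orderings, the thresholds $t_j$ produce at most $(|U|+1)^d$ sets. Thus
\[
|\cA|\le(2d|U|^2+1)(|U|+1)^d\le n
\]
for large $n$. By $(A.3')$ and a union bound, with conditional probability at least $1-2n^{-6}$,
\[
|\hat r_{A\cap A'}-E_\X\hat r_{A\cap A'}|\le\min\{v(A),v(A')\}\qquad\text{for all }A,A'\in\cA .
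\]
We work on the intersection of this event with $\Omega_n$, and fix $A\in\cA$.

By (\ref{e:design}), the conditional mean of $\hat r_{A'}-\hat r_{A\cap A'}$ is within $C\bar b(A)$ of $\sum_{\bl\in A'\setminus A}Q_\bl r(\x_0)$. By (\ref{e:b}), it is therefore at most $C\bar b(A)$ in absolute value. It follows that $\mathrm{crit}(A)\le C\bar b(A)+2v(A)$. From the definitions of $\mathrm{crit}$ and $\hat A$,
\[
|\hat r_{\hat A}-\hat r_A|\le|\hat r_{\hat A}-\hat r_{A\cap\hat A}|+|\hat r_{A\cap\hat A}-\hat r_A|
\le\mathrm{crit}(A)+\mathrm{crit}(\hat A)\le2\,\mathrm{crit}(A).
\]
Also $|\hat r_A-r(\x_0)|\le C\bar b(A)+v(A)$, and $v(A)\le C\eps_n^*D(A)^{1/2}$ by (\ref{e:design}). Hence
\[
|\hat r_{\hat A}-r(\x_0)|\le C\min_{A\in\cA}\big\{\bar b(A)+\eps_n^*D(A)^{1/2}\big\}.
\]
The set $A_{\eps_n^*}$ is admissible by Lemma~\ref{lem:upper} and (\ref{e:rho}). It belongs to $\cA$, with $\beta'=\beta$ and $t_j=\log_2(z_j\rho)$. By Lemma~\ref{lem:upper}, the minimum is at most $C\delta(\eps_n^*)$. After truncation, the excluded events add at most $Cn^{-2}$ to the risk.

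(ii) Use (\ref{e:cri}) with $\eps=\eps_n^*$, and fix $\theta$ so small that the exponential factor is at most $n^{\gamma/4}$. Then $|E_{\theta g}\tilde r|\le n^{-\gamma/4}\delta(\eps_n^*)$, whereas $\theta g(\x_0)\ge c\,\theta\,\delta(\eps_n^*)$. For large $n$ the squared bias at $\theta g$ is thus at least a constant times $\delta^2(\eps_n^*)$. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} 24, 2524--2535.
\item Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. {\it Acta Numerica} 13, 147--269.
\item Dai, F. and Prymak, A. (2026). Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials. arXiv:2610.07679.
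\item Dalalyan, A., Ingster, Y. and Tsybakov, A.~B. (2014). Statistical inference in compound functional models. {\it Probab. Theory Related Fields} 158, 513--532.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\it J. Amer. Statist. Assoc.} 87, 376--382.
\item Donoho, D.~L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.} 22, 238--270.
\item Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\item Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. {\it Bernoulli} 14, 1150--1190.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} 39, 1608--1632.
\item Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. {\it Ann. Statist.} 49, 3206--3227.
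\item Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35, 454--466.
\item Lin, L., Song, Y. and Liu, Z. (2014). Local linear--additive estimation for multiple nonparametric regressions. {\it J. Multivariate Anal.} 123, 252--269.
\item Lin, Y. (2000). Tensor product space ANOVA models. {\it Ann. Statist.} 28, 734--755.
\item Lippert, L., Potts, D. and Ullrich, T. (2021). Fast hyperbolic wavelet regression meets ANOVA. arXiv:2108.13197.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} 27, 1443--1490.
\item Neumann, M.~H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. {\it Statist. Sinica} 10, 399--431.
\item Park, J. and Seifert, B. (2008). Local additive estimation. arXiv:0806.0612. Published in {\it J. R. Stat. Soc. Ser. B} 72 (2010), 171--191. Our statements about this work refer to the arXiv version.
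\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. {\it Ann. Statist.} 6, 1122--1137.
\item Stone, C.~J. (1980). Optimal rates of convergence for nonparametric estimators. {\it Ann. Statist.} 8, 1348--1360.
\item Stone, C.~J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} 13, 689--705.
\item Stone, C.~J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. {\it Ann. Statist.} 22, 118--171.
\item Studer, M., Seifert, B. and Gasser, T. (2005). Nonparametric regression penalizing deviations from additivity. {\it Ann. Statist.} 33, 1295--1329.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 389--434.
\item van der Laan, M. (2023). Higher order spline highly adaptive lasso estimators of functional parameters: pointwise asymptotic normality and uniform convergence rates. arXiv:2301.13354.
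\item Whitney, H. (1957). On functions with bounded $n$th differences. {\it J. Math. Pures Appl.} 36, 67--95.
\end{list}

\end{document}
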